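\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\eq}{\mathbf{e}_{q}}
\newcommand{\ew}{\mathbf{e}_{\omega}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\ta}{\boldsymbol{\tau}}

\title{\LARGE\bf Rigid Body Pointing and Angular Velocity Tracking
on the Two-Sphere (A Short Stability Proof)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the stability theorem \cite{Proof} for the
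controller of \cite{Ramp}. As in those papers, the motion avoids the
antipode of the desired direction and the model error terms are
bounded. One Lyapunov inequality gives bounded tracking errors under a
single, weaker gain condition, and exponential stability when the
model is exact.
\end{abstract}

\section{Tracking of pointing direction and angular velocity}

The controller of Ramp and Papadopoulos \cite{Ramp} points one axis of
a rigid body while regulating its angular velocity. Its stability
proof \cite[Prop.~1]{Proof} splits a gain into four parts and uses
five state-dependent matrices and two thresholds. None of these is
needed if the attitude term of the Lyapunov function is a potential
for the attitude term of the sliding variable. The whole cross term is
then removed by expanding one square.

Adding a position term to the squared sliding variable to cancel a
cross term is a known device in manipulator control \cite{Spong}. It
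is also used in \cite{Proof}, where the added term cancels only part
of the cross term. For a variant of the controller with an exact
model, \cite{Global} quotes the squared sliding variable alone, which
measures only the approach to the sliding surface. The attitude error
function of \cite{Ramp} was inspired by \cite{Lee}.

\textit{Setting:} The notation is that of \cite{Ramp}, without the
body frame superscript, and
$\mathbf{a}^{\times}\mathbf{x}=\mathbf{a}\times\mathbf{x}$. The
attitude and its reference, $\Q,\Q_d\in\mathrm{SO}(3)$, obey
\begin{gather*}
\dot\Q=\Q\om^{\times},\quad \dot\Q_d=\Q_d\om_d^{\times},\quad
\dot\om=\J^{-1}\mathbf{u}+\mathbf{f},\\
\mathbf{f}=\J^{-1}\big((\J\om)\times\om-c\,\om+\ta\big),
\end{gather*}
with $\om_d,\dot\om_d$ continuous and bounded. A hat denotes a
quantity computed from estimated parameters. The moments
$\ta,\widehat\ta$ are piecewise continuous in time and locally
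Lipschitz in the state. The inertia $\J$ and its estimate
$\widehat\J$ are positive diagonal matrices. Put
$\M=\J^{-1}\widehat\J$ and
$\lambda_J=\lambda_{min}(\M)$.\footnote{Here, as in \cite{Proof}, what
is used is $\s^T\M\s\ge\lambda_J\nm{\s}^2$. Non-diagonal matrices are
covered by taking for $\lambda_J$ the least eigenvalue of
$(\M+\M^T)/2$.}

With $\q=\Q\mathbf{e}_3$, $\q_d=\Q_d\mathbf{e}_3$ and
$\Om=\Q^T\Q_d\om_d$, the errors are
\begin{gather*}
\Psi=2-\sqrt{2(1+\q^T\q_d)},\qquad
\eq=\frac{\Q^T(\q_d\times\q)}{2-\Psi},\\
\ew=\om-\Om,\qquad \z=[\nm{\eq};\nm{\ew}].
\end{gather*}
They are defined, as is the controller, in $\mathrm{L}_2=\{\Psi<2\}$,
that is, for $\q\ne-\q_d$. The Appendix gives the matrix $\mathbf{E}$
and verifies the kinematic relations
\begin{gather}
\dot\Psi=\eq^T\ew,\quad \dot{\mathbf{e}}_q=\mathbf{E}\ew,\quad
\nm{\eq}^2\le\Psi\le2\nm{\eq}^2,\label{kin}\\
\mathbf{d}:=-\dot\Om=-\Om^{\times}\ew-\Q^T\Q_d\dot\om_d.\label{d}
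\end{gather}
The model error terms, the same as in \cite{Proof}, are
\begin{align*}
\A_1&=(\I-\M)\big(\eq\eq^T+(\Lambda+\Psi)\mathbf{E}\big),\\
\A_2&=(\I-\M)\Om^{\times},\\
\B&=\eta(\mathbf{f}-\M\widehat{\mathbf{f}})
-\eta(\I-\M)\Q^T\Q_d\dot\om_d,
\end{align*}
where $\Lambda,\eta$ are gains. The bounds assumed there are
\begin{equation}
\nm{\A_1}\le a_1,\qquad\nm{\A_2}\le a_2,\qquad\nm{\B}\le b.
\label{bounds}
\end{equation}

\textit{Proposition 1:} Let $\Lambda,\gamma,\eta>0$ and apply the
control moment of \cite{Ramp},
\begin{subequations}
\begin{gather}
\mathbf{u}=-\eta^{-1}\widehat\J
\big(\eta(\widehat{\mathbf{f}}+\mathbf{d})+\dot\y+\gamma\s\big),
\label{u}\\
\s=\y+\w,\quad \y=(\Lambda+\Psi)\eq,\quad \w=\eta\ew.
\end{gather}
\end{subequations}
Put $k=\gamma\lambda_J$ and $\alpha=a_2+a_1/\eta$, and assume
\begin{equation}
\delta:=k-\alpha>0.\label{gain}
\end{equation}
Define
\begin{gather}
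V=\tfrac12\nm{\s}^2+k\eta\big(\Lambda\Psi+\tfrac12\Psi^2\big),
\label{V}\\
\nu=\min\Big\{\frac\delta2,\frac{\Lambda}{4\eta}\Big\},\qquad
V_\infty=\frac{b^2}{\delta\nu},\notag\\
C=\frac{\sqrt2}{\eta}+\frac{\eta+\Lambda+2}{\eta\sqrt{k\eta\Lambda}}.
\notag
\end{gather}

(a) Along every solution, for as long as it lies in $\mathrm{L}_2$ and
\eqref{bounds} holds, $\nm{\z}\le C\sqrt V$ and
\begin{equation}
V(t)\le V_\infty+(V(0)-V_\infty)e^{-\nu t}.\label{env}
\end{equation}
Thus the errors remain bounded and approach exponentially the ball of
radius $C\sqrt{V_\infty}$. With the other data fixed, this radius
decreases to zero as $\gamma$ grows.

(b) Suppose $\max\{V(0),V_\infty\}<v<2k\eta(\Lambda+1)$ and
\eqref{bounds} holds wherever $V\le v$. Then the solution exists, lies
in $\mathrm{L}_2$ and satisfies \eqref{env} for all $t\ge0$.

(c) If the model is exact, then for all positive gains every solution
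satisfies, while in $\mathrm{L}_2$,
\[
V(t)\le V(0)e^{-\nu_0t},\qquad \nu_0=\min\{\gamma,\Lambda/(4\eta)\}.
\]
The equilibrium $\z=\mathbf{0}$ is exponentially stable, and it
attracts every initial state with $V(0)<2\gamma\eta(\Lambda+1)$.

\textit{Proof:} Insert \eqref{u} in
$\dot\s=\dot\y+\eta(\J^{-1}\mathbf{u}+\mathbf{f}+\mathbf{d})$ and use
\eqref{kin}, \eqref{d}:
\begin{align*}
\dot\s&=-\gamma\M\s+(\I-\M)(\dot\y+\eta\mathbf{d})
+\eta(\mathbf{f}-\M\widehat{\mathbf{f}})\\
&=-\gamma\M\s+(\A_1/\eta-\A_2)\w+\B.
\end{align*}
Hence, by \eqref{bounds},
\begin{equation}
\s^T\dot\s\le-k\nm{\s}^2+\alpha\nm{\s}\nm{\w}+b\nm{\s}.\label{ds}
\end{equation}
Since $\s=\y+\w$, the second term of $V$ has derivative
\[
k\eta(\Lambda+\Psi)\dot\Psi=k\,\y^T\w
=\tfrac k2\big(\nm{\s}^2-\nm{\y}^2-\nm{\w}^2\big).
\]
Adding this to \eqref{ds} and using
$2\nm{\s}\nm{\w}\le\nm{\s}^2+\nm{\w}^2$ gives the main inequality,
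\begin{equation}
2\dot V\le-\delta\nm{\s}^2-k\nm{\y}^2-\delta\nm{\w}^2+2b\nm{\s}.
\label{main}
\end{equation}

\textit{Boundedness:} By \eqref{kin},
$\Lambda\Psi+\frac12\Psi^2\le2(\Lambda+\Psi)\nm{\eq}^2
\le2\nm{\y}^2/\Lambda$, so
\begin{equation}
k\eta\Lambda\nm{\eq}^2\le V-\tfrac12\nm{\s}^2
\le\frac{2k\eta}{\Lambda}\nm{\y}^2.\label{sand}
\end{equation}
The left inequality and
$\eta\nm{\ew}\le\nm{\s}+(\Lambda+2)\nm{\eq}$ give
$\nm{\z}\le C\sqrt V$. The right inequality, \eqref{main} and
$b\nm{\s}\le\frac\delta4\nm{\s}^2+b^2/\delta$ give
\[
\dot V\le-\frac\delta4\nm{\s}^2-\frac k2\nm{\y}^2+\frac{b^2}{\delta}
\le-\nu(V-V_\infty).
\]
So $e^{\nu t}(V-V_\infty)$ does not increase, which is \eqref{env}. As
$\gamma$ grows, $C$ decreases and $\delta\nu$ increases without bound.
This proves (a).

In (b), \eqref{env} prevents $V$ from reaching $v$. The second term of
$V$ increases with $\Psi$ and equals $2k\eta(\Lambda+1)>v$ at
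$\Psi=2$. Therefore $\Psi$ stays away from $2$. Since $\om$ also stays
bounded, the solution continues for all time.

For an exact model, $\alpha=b=0$ and $k=\delta=\gamma$. Then
\eqref{main} and \eqref{sand} give $\dot V\le-\nu_0V$, and (b) applies
whenever $V(0)<2\gamma\eta(\Lambda+1)$. By \eqref{sand}, $V$ is at
most a constant times $\nm{\z}^2$. Together with
$\nm{\z}\le C\sqrt V$, this proves (c). $\blacksquare$

\section{Comparison with the original statement}

Nothing in this section is needed for Proposition~1.

\textit{Hypotheses:} In \cite{Proof},
$\gamma=\gamma_1+\gamma_2+\gamma_3$ and $\gamma_3=\gamma_4+\gamma_5$,
with all $\gamma_i>0$ and
\begin{equation}
\gamma_3\Psi^2<\gamma_4(\Lambda+\Psi)^2,\;\;
\gamma_5>\frac{a_2}{\lambda_J},\;\;
\eta>\frac{a_1}{\gamma_5\lambda_J-a_2}.\label{old}
\end{equation}
The last two conditions say that $\gamma_5\lambda_J>\alpha$, which
implies \eqref{gain}. The first is not needed. The restriction to
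$\mathrm{L}_2$ and the bounds \eqref{bounds} are standing assumptions
of \cite{Proof}. Hence (a) and (c) contain both assertions of
\cite[Prop.~1]{Proof}.

Part (b) is an addition. It is useful because $\mathbf{E}$ is
unbounded near the antipode and $\mathbf{f}$ is quadratic in $\om$, so
that in general \eqref{bounds} holds only locally. The restriction to
$\mathrm{L}_2$ is not automatic even for an exact model. For $\Q_d=\I$
and a rotation through an angle $\theta$ about $\mathbf{e}_1$, the
components along $\mathbf{e}_1$ satisfy
\begin{equation}
\eta\dot\theta=s-y,\qquad y=(\Lambda+\Psi)\sin(\theta/2).
\label{planar}
\end{equation}
For an exact model $s=s(0)e^{-\gamma t}$, while $|y|\le\Lambda+2$. So
$\theta$ reaches $\pi$ if $s(0)$ is large.

\textit{Rate:} For an exact model, the decay rate in \cite{Proof} is
$\lambda_{min}(\W_5)/\lambda_{max}(\W_2)$. Put
$m=\min\{\Lambda,\eta\}$ and $\gamma'=\gamma_2+\gamma_3$. At $\Psi=0$
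those matrices are
\begin{align*}
\W_5&=\gamma'\,\mathrm{diag}(\Lambda^2,\eta^2),\\
\W_2&=\tfrac12[\Lambda;\eta][\Lambda;\eta]^T
+\mathrm{diag}(4\eta\Lambda\gamma',0).
\end{align*}
The ratio is at most
$\gamma'm^2/\max\{m^2,4\eta\Lambda\gamma'\}\le\nu_0$, so the rate in
(c) is at least as fast.

\textit{Envelope:} Assume \eqref{old} and $b>0$. The proof in
\cite{Proof} names an envelope of radius $R$, outside which its
Lyapunov function is to decay. Here
\[
R^2=\frac{(\Lambda+2)b}{\gamma_2\lambda_J\,\mu},\quad
\mu=\inf_{0\le\Psi<2}\lambda_{min}
\begin{bmatrix}(\Lambda+\Psi)^2&-\Psi\eta\\-\Psi\eta&\eta^2
\end{bmatrix}.
\]
Two side conditions are imposed there. With every quantity replaced by
its bound, they read
\begin{equation}
R<1,\qquad b+(\Lambda+2)\alpha<\eta(\gamma_5\lambda_J-\alpha)R.
\label{side}
\end{equation}
Using $2b\nm{\s}\le\delta\nm{\s}^2+b^2/\delta$ in \eqref{main} gives
\[
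2\dot V\le-\delta m^2\big(\nm{\z}^2-r^2\big),\qquad r=b/(\delta m).
\]
Let $\beta=\gamma_2\lambda_J/\delta$. Since
$\delta>\gamma_2\lambda_J+(\gamma_5\lambda_J-\alpha)$ and
$\mu\le m^2$,
\begin{equation}
0<\beta<1,\quad \gamma_5\lambda_J-\alpha<(1-\beta)\delta,\quad
r\le\beta R^2.\label{beta}
\end{equation}
So $V$ already decreases outside the ball of radius $R^2$. If $R<1$,
then $2\dot V\le-\delta m^2(1-R^2)\nm{\z}^2$ for $\nm{\z}\ge R$, which
is exponential decay outside the original envelope.

Decay outside a ball does not by itself confine a solution to that
ball. The next statement gives ultimate bounds of order $1/\gamma$ and
compares them with $R$. Its proof treats $\s$ as an input to the
attitude kinematics, as is usual in sliding control; see for example
\cite{Lopez}, \cite{Tang}. A bar denotes the upper limit of a norm as
$t\to\infty$.

\textit{Proposition 2:} Assume \eqref{gain}. Let a solution lie in
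$\mathrm{L}_2$ and satisfy \eqref{bounds} for all $t\ge0$. Then
\begin{equation}
\bar e_q\le\frac{2b}{\delta\Lambda},\qquad
\bar e_\omega\le\frac{2\big(b+\alpha(\Lambda+2)\bar e_q\big)}
{\delta\eta}.\label{ult}
\end{equation}
If \eqref{old} and \eqref{side} also hold, then $\bar z\le3R^2$. In
particular, $R$ is then an ultimate bound whenever $R\le1/3$.

\textit{Proof:} From \eqref{ds}, \eqref{kin} and $\w=\s-\y$,
\begin{align*}
\s^T\dot\s&\le\nm{\s}\big(\alpha\nm{\y}+b-\delta\nm{\s}\big),\\
\eta\dot\Psi&\le\nm{\eq}\big(\nm{\s}-\nm{\y}\big).
\end{align*}
Fix $\epsilon>0$. At late times, $\nm{\s}$ falls at a rate bounded
away from zero whenever $\delta\nm{\s}\ge\alpha\bar y+b+\epsilon$, and
so does $\Psi$ whenever $\nm{\y}\ge\bar s+\epsilon$. By \eqref{norm},
$\nm{\y}$ is an increasing function of $\Psi$. Hence
$\delta\bar s\le\alpha\bar y+b$ and $\bar y\le\bar s$. The second
bound in \eqref{ult} follows from
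$\eta\bar e_\omega\le\bar s+\bar y\le2\bar s$.

For the first bound, use \eqref{env} and \eqref{sand}. If
$\nu=\delta/2$, then
$\Lambda\bar e_q\le\bar y\le\bar s\le\sqrt{2V_\infty}=2b/\delta$.
Otherwise
$\bar e_q^{\,2}\le V_\infty/(k\eta\Lambda)=4b^2/(k\delta\Lambda^2)$,
and $k\ge\delta$.

Finally, \eqref{side} and \eqref{beta} give
$\alpha(\Lambda+2)<(1-\beta)\delta\eta$. So $\bar e_q\le2r$ and
$\bar e_\omega\le2r(3-2\beta)$, and
\[
\bar z^{\,2}\le4R^4\beta^2\big(1+(3-2\beta)^2\big)\le8R^4.
\]
The last step holds because $\beta^2(1+(3-2\beta)^2)$ has derivative
$4\beta(1-\beta)(5-4\beta)\ge0$ on $[0,1]$ and equals $2$ at
$\beta=1$. $\blacksquare$

\textit{Example:} When $R$ is close to $1$ it need not be an ultimate
bound, so some restriction such as $R\le1/3$ is necessary for that
reading of the envelope. Take $\J=\widehat\J=\Q_d=\I$,
$\widehat c=c$, $\widehat\ta=\mathbf{0}$, $\Lambda=\eta=100$, and a
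moment $\ta(t)=\pm0.45\gamma\,\mathbf{e}_1$ of switching sign. Then
$b=45\gamma$ and $\A_1=\A_2=\mathbf{0}$, so $a_1,a_2$ may be
arbitrarily small. Let
\[
(\gamma_1,\gamma_2,\gamma_4,\gamma_5)=(0.01,\,0.5,\,0.01,\,0.48)\gamma.
\]
Since $9800\le\mu\le10^4$, it follows that $0.95<R<0.97$, and both
\eqref{old} and \eqref{side} hold.

The motion starting at rest from $\Q=\I$ obeys \eqref{planar} with
$\dot s=-\gamma(s\mp45)$. Thus $|s|,|y|\le45$ and
$|\dot\theta|\le0.9$ at all times. Hold the positive sign until $s$
and $y$ are as close to $45$ as desired, then reverse it for a time
$\gamma^{-1/2}$. For large $\gamma$ this brings $s$ arbitrarily close
to $-45$, while $\theta$ changes by at most $0.9\gamma^{-1/2}$. At
that moment $\nm{\ew}$ is arbitrarily close to $0.9$ and
$\nm{\eq}\ge|y|/102>0.44$, so $\nm{\z}>1$. Repeating the cycle gives
$\bar z\ge1>R$.

\renewcommand{\theequation}{A\arabic{equation}}
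\setcounter{equation}{0}
\section*{APPENDIX}

To verify \eqref{kin}, put $\p=\Q^T\q_d$, $p_3=\p^T\mathbf{e}_3$ and
$h=2-\Psi$. Then $\dot\p=(\Om-\om)\times\p$, so
\begin{equation}
\dot\p=\p\times\ew,\quad h^2=2(1+p_3),\quad
h\,\eq=\p\times\mathbf{e}_3.\label{p}
\end{equation}
It follows that
\begin{equation}
\nm{\eq}^2=\frac{1-p_3^2}{h^2}=1-\frac{h^2}{4}
=\Psi\Big(1-\frac\Psi4\Big),\label{norm}
\end{equation}
which lies between $\Psi/2$ and $\Psi$ and increases with $\Psi$ on
$[0,2)$. Differentiating the second relation in \eqref{p} gives
$h\dot h=\mathbf{e}_3^T(\p\times\ew)=-h\,\eq^T\ew$, that is,
$\dot\Psi=\eq^T\ew$. Differentiating the third gives
$h\dot{\mathbf{e}}_q-\dot\Psi\eq=(\p\times\ew)\times\mathbf{e}_3$,
that is, $\dot{\mathbf{e}}_q=\mathbf{E}\ew$ with
\begin{equation}
\mathbf{E}=\big(\eq\eq^T+p_3\I-\p\,\mathbf{e}_3^T\big)/h.
\end{equation}
This is the matrix $\mathbf{E}$ of \cite{Proof}. The further term
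$\boldsymbol{\Xi}\om_d$ carried there in $\dot{\mathbf{e}}_q$ and in
$\B$ is zero, because $\q_d^T\q^{\times}+\q^T\q_d^{\times}=\mathbf{0}$.

To verify \eqref{d}, differentiate $\Om=\Q^T\Q_d\om_d$ to get
\begin{equation}
\mathbf{d}=\om\times\Om-\Q^T\Q_d\dot\om_d,
\end{equation}
and note that $\om\times\Om=\ew\times\Om=-\Om^{\times}\ew$.

\begin{thebibliography}{9}
\bibitem{Ramp} M. Ramp and E. Papadopoulos, ``Attitude and angular
velocity tracking for a rigid body using geometric methods on the
two-sphere,'' in \emph{Proc. European Control Conference}, 2015.
arXiv:1706.05553.

\bibitem{Proof} M. Ramp and E. Papadopoulos, ``Attitude and angular
velocity tracking for a rigid body using geometric methods on the
two-sphere (stability proof),'' arXiv:1811.03951, 2018.

\bibitem{Spong} M. W. Spong, R. Ortega, and R. Kelly, ``Comments on
`Adaptive manipulator control: a case study','' \emph{IEEE Trans.
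Automatic Control}, vol.~35, no.~6, pp.~761--762, 1990.

\bibitem{Global} M. Ramp and E. Papadopoulos, ``Global analysis of a
geometric PDAV controller by means of coordinate-free linearization,''
arXiv:1710.09897, 2017.

\bibitem{Lee} T. Lee, ``Geometric tracking control of the attitude
dynamics of a rigid body on SO(3),'' in \emph{Proc. American Control
Conference}, 2011. arXiv:1010.1725.

\bibitem{Lopez} B. T. Lopez and J.-J. E. Slotine, ``Sliding on
manifolds: geometric attitude control with quaternions,''
arXiv:2011.03648, 2020.

\bibitem{Tang} E. Espindola and Y. Tang, ``Geometric sliding mode
control of mechanical systems on Lie groups,'' arXiv:2305.19530, 2023.
\end{thebibliography}

\end{document}
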